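# Exact Random Access to Fractional Brownian Surfaces at Dyadic Points

Claude

*Autonomous unpublished manuscript*

Fast exact methods for simulating a fractional Brownian surface produce a whole grid at once. Midpoint displacement produces any height on demand, but with the wrong distribution. This article shows that exactness and access on demand are compatible. For every dimension and every exponent, a fractional Brownian surface on all of $\mathbb{R}^d$ is constructed as a fixed function of a table of independent uniform variables. Its height at a point with $\ell$ binary digits is computed exactly in $O(\ell)$ expected operations on real numbers, with no record of earlier requests. The same holds for Matérn random fields of every smoothness. The method refines the heights together with one hidden number per site, and uses randomized rounding to avoid evaluating infinite sums. Two negative results explain the hidden numbers and the restriction to a countable set of points. The constants obtained are large, and no claim is made about practical running times.

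**Key Words:** Coupling from the past; Gaussian random field; Midpoint displacement; Randomized rounding.

## 1. INTRODUCTION

By a fractional Brownian surface with exponent $\alpha\in(0,2)$ we mean a continuous, centered Gaussian random field $Z$ on $\mathbb{R}^d$ with $Z(0)=0$ and $\operatorname{var}\{Z(x)-Z(y)\}$ proportional to $\|x-y\|^\alpha$. Write $H=\alpha/2$. A user of such a surface, for instance as a landscape, often cannot say in advance where or how closely it will be examined. What is wanted is one realization of unlimited extent and resolution, any part of which can be computed without computing the rest.

Fournier, Fussell, and Carpenter (1982) obtained this kind of access by midpoint displacement, in which each new height is an average of nearby heights plus a random number attached to its location. Mandelbrot (1982) objected that the result is not a fractional Brownian surface. Larger neighborhoods (Lewis 1987) and truncated wavelet expansions (Elliott, Horntrop, and Majda 1997; Meyer, Sellan, and Taqqu 1999) reduce the error without removing it. The fast method of Feischl, Kuo, and Sloan (2018) for scattered points is also approximate.

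Stein (2002) gave a fast exact method in two and three dimensions. He wrote the surface on a ball as a periodic stationary field plus a random plane, and simulated the periodic field as in Wood and Chan (1994) and Dietrich and Newsam (1997). Gneiting et al. (2006) and Bachmayr et al. (2020) developed periodic embeddings further. These methods give up access on demand. The region and the mesh are fixed beforehand, and seeing one height on a mesh of width $2^{-\ell}$ in the unit cube takes order $\ell2^{d\ell}$ operations.

Sequential conditioning is exact and allows refinement; see Chen, Dong, and Ni (2021) for $d=1$. However, it must store all earlier answers, each answer costs more than the last, and the realization depends on the order of the requests. Goldreich, Goldwasser, and Nussboim (2010) studied access on demand to large random objects in general. Brownian motion on the line has an exact solution through Lévy's construction, as used by Li et al. (2020), but that solution rests on the Markov property. I know of no exact solution for any other pair $(d,\alpha)$ whose cost is even polynomial in $\ell$.

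This article gives a solution with expected cost linear in $\ell$ for all $(d,\alpha)$. The starting point is Stein's separation of a short-range stationary field from a smooth long-range part. We make a separation of this kind at every scale and keep the stationary part as a hidden state. The rule for passing from one grid to the next then has rapidly decaying weights, although there are still infinitely many of them.

Three known devices turn this rule into a finite computation. The first is the multishift coupler of Wilson (2000), a form of subtractive dither (Schuchman 1964), which we evaluate by successive approximation as in the series method of Devroye (1986). The second is to generate exceptionally large variables ahead of time, as in the record-breaker method used by Chen, Dong, and Ni (2021). Here they are arranged so that they can be found locally. The third is dominated coupling from the past (Propp and Wilson 1996; Kendall and Møller 2000), with scale in the role of time.

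Section 2 states the results and Section 3 describes the method. Section 4 treats Matérn random fields. The remaining proofs are in the Appendix.

## 2. THEORETICAL RESULTS

A *table* is a family of independent uniform variables on $(0,1)$, indexed by tuples of integers. It idealizes a random number generator that hashes a seed with an address. A *program* may contain finitely many real constants. At unit cost it can

- perform an arithmetic operation or a comparison on real numbers;
- evaluate $\exp$, $\log$, $\cos$ or the integer part;
- read a table entry, or read or write a cell of scratch memory addressed by a tuple of integers.

The scratch memory is empty at the start of each call. Our programs use the integer part only for indexing and for the rounding in (3.4); they do not pack data into long numbers.

Call $x\in\mathbb{R}^d$ *dyadic* if $2^nx\in\mathbb{Z}^d$ for some $n\ge0$, and call the least such $n$ its *depth*. Every vector of binary floating point numbers is dyadic. For a finite nonempty set $X$ of dyadic points, let $h\geq 0$ be the least integer with $X\subset[-2^h,2^h]^d$. Define $\operatorname{size}(X)$ as the number of half-open dyadic cubes, of any side $2^{-n}$ with $n\ge-h$, that contain a point of $X$ of depth at least $n$. In the plane this is essentially the size of the quadtree of $X$. For one point, $\ell(x)=\operatorname{size}(\{x\})$ is $h+1$ plus the depth, so it counts the binary digits of $x$.

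**Theorem 1.** *Let $d\ge1$ and $0<\alpha<2$. There are a fractional Brownian surface $Z$ on $\mathbb{R}^d$ that is a function of the table, a program, and constants $C,\gamma>0$ with the following properties. Almost surely, for every finite set $X$ of dyadic points, the program halts on input $X$ and returns $Z(x)$ for all $x\in X$. For every such $X$ and every $\lambda>0$,*

$$P\{\operatorname{cost}(X)>\lambda\operatorname{size}(X)\}\le C\exp(-\lambda^\gamma).\tag{2.1}$$

One height therefore has expected cost $O(\ell(x))$. A cubic window of $N$ neighboring points of $2^{-n}\mathbb{Z}^d$, placed anywhere in $[-2^h,2^h]^d$, has expected cost $O(N+n+h)$. There is no preprocessing. Processors that share the table can compute different windows at different resolutions without communicating, and all obtain parts of the same exact realization.

The answers remain correct when later points are chosen in view of earlier heights. There is also a cost bound for such points. At most $C^\ell$ points have $\ell(x)=\ell$, so (2.1) and the Borel–Cantelli lemma give

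$$\sup_{x\text{ dyadic}}\ \frac{\operatorname{cost}(\{x\})}{\ell(x)^{1+2/\gamma}}<\infty\quad\text{almost surely.}$$

The next theorem shows that two natural stronger requirements cannot be met.

**Theorem 2.** *Let $Z$ be a fractional Brownian surface on $\mathbb{R}^d$ with exponent $\alpha$.*

*(a) Suppose $(d,\alpha)\ne(1,1)$ and $x_0\notin\mathbb{Z}^d$. Consider a procedure that inspects heights $Z(q)$, $q\in\mathbb{Z}^d$, one at a time, uses random numbers independent of these heights, and almost surely stops with an output $V$. Then $(Z|_{\mathbb{Z}^d},V)$ does not have the law of $(Z|_{\mathbb{Z}^d},Z(x_0))$.*

*(b) Suppose $Z$ is a function of the table. For any program with input $x\in\mathbb{R}^d$, the set of $x$ at which it halts and returns $Z(x)$ almost surely has Lebesgue measure zero.*

By (a), apart from Brownian motion on the line, midpoint displacement from the heights alone is never exact, even with nonlinear rules and neighborhoods of unbounded random size. By (b), the dyadic points in Theorem 1 cannot be replaced by a set of positive measure.

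## 3. THE SIMULATION METHOD

We write $|\cdot|$ for the maximum norm and $e_1,\dots,e_d$ for the coordinate vectors. The positive constants $c,C,\gamma$ depend only on $d$ and $\alpha$ and may change from line to line.

### 3.1 Refinement With a Hidden State

The scale of $Z$ is immaterial, so take its spectral density to be $f(\omega)=\|\omega\|^{-d-\alpha}$. Call a function *Gevrey* if its derivatives of order $n$ are bounded by $C^{n+1}(n!)^2$. Fix an even Gevrey function $\chi$, built in the usual way from $e^{-1/y}$, such that $0\le\chi\le1$, $\chi=1$ on $[-\pi,\pi]^d$ and $\chi=0$ outside $[-3\pi/2,3\pi/2]^d$. Let $2a$ be the minimum of $f$ on $[-2\pi,2\pi]^d$, and split $f$ as the sum of

$$f_S=\chi\,(f-a)\qquad\text{and}\qquad f_T=(1-\chi)f+a\chi.\tag{3.1}$$

Let $S$ and $T$ be independent centered Gaussian fields with these spectral densities, where $S$ has stationary increments with $S(0)=0$, and $T$ is stationary. Then $Z=S+T-T(0)$ is a fractional Brownian surface.

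A *state* is a pair $(z,t)$ of arrays on $\mathbb{Z}^d$ with $z(0)=0$. The array $z$ holds the heights and $t$ holds the hidden numbers. Let $\mu$ be the law of $(Z,T)$ on $\mathbb{Z}^d$. For a state, put

$$s=z-t,\qquad D(q)=|t(q)|+\max_i|s(q+e_i)-s(q)|.$$

For a nonnegative array $g$, put $[g]_p=\sup_q g(q)/(1+|q-p|)$.

We refine the grid by a factor $b$ and write $\bar p=\lfloor p/b\rfloor$, coordinatewise. The new state $(z',t')$ keeps the old heights, rescaled: $z'(bq)=b^Hz(q)$. Its other entries, namely $t'(p)$ for all $p$ and $z'(p)$ for $p\notin b\mathbb{Z}^d$, are called *free*. A free entry $v$ at $p$ receives the value $m_v+\zeta_v$, where

$$m_v=\delta_vb^Hs(\bar p)+\sum_q\big[A_1(v,q)\{s(q)-s(\bar p)\}+A_2(v,q)t(q)\big]+\sum_{v'}L(v,v')\xi_{v'}.\tag{3.2}$$

Here $\delta_v$ is 1 for an entry of $z'$ and 0 for an entry of $t'$. The last sum runs over free entries, and $\xi,\zeta$ are arrays of noise.

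**Lemma 1.** *There are a power of two $b\ge4$, a number $\sigma>0$ and coefficients in (3.2) with the following properties.*

*(i) If $v$ is at $p$ and $v'$ is at $p'$, then $|A_i(v,q)|\le Ce^{-c|q-\bar p|^{1/2}}$ and $|L(v,v')|\le Ce^{-c|p'-p|^{1/2}}$. Each coefficient can be computed to within $e^{-r}$ at a cost polynomial in $r$.*

*(ii) If the old state has law $\mu$, the $\xi_v$ are $N(0,1)$, the $\zeta_v$ are $N(0,\sigma^2)$, and all are independent, then the new state has law $\mu$.*

*(iii) For any old state, and any noise whose entries at each $p$ are at most $g(p)$ in absolute value, the new state satisfies*

$$[D']_p\le\tfrac14[D]_{\bar p}+C[g]_p\tag{3.3}$$

*whenever the right side is finite.*

We use one state $(z_j,t_j)$ for each *level* $j\in\mathbb{Z}$, and the height at $b^{-j}p$ will be $b^{-jH}z_j(p)$. The *site* $(j,p)$ has position $b^{-j}p$ and parent $(j-1,\bar p)$. Its $k$th ancestor, for $k\ge0$, is $(j-k,\lfloor p/b^k\rfloor)$.

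### 3.2 Rounding

The sum $m_v$ cannot be evaluated in finitely many steps, but only $m_v+\zeta_v$ is needed. Attach to $v$ a uniform variable $u_v$ and four standard normal variables. One of these is $\xi_v$. Let $w_v$ be $2\sigma$ times the Euclidean length of the vector of the other three. Give the entry $v$ the value $\rho_v(m_v)$, where

$$\rho_v(m)=w_v\big(\lfloor m/w_v+u_v\rfloor-u_v+\tfrac12\big).\tag{3.4}$$

For fixed $m$ we have $\rho_v(m)-m=w_v(\frac12-U)$, where $U$ is the fractional part of $m/w_v+u_v$. This $U$ is uniform and independent of $w_v$. A coordinate of a uniform point on the unit sphere in $\mathbb{R}^3$ is uniform on $(-1,1)$, so $\rho_v(m)-m$ is exactly $N(0,\sigma^2)$.

Thus the rounding error supplies $\zeta_v$. Since $\rho_v$ is a step function, its value is known as soon as $m_v$ has been enclosed in an interval containing no jump.

### 3.3 Bounding Noise That Has Not Been Read

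To enclose $m_v$ we need guaranteed bounds on infinitely many normal variables. Give each site eight of them, enough for two free entries. Write each as $R\cos(2\pi V)$, with $V$ uniform and $R$ having distribution function $F(y)=1-e^{-y^2/2}$.

Represent $R$ as the maximum of a base variable and the points of an independent Poisson process on $[1,\infty)$. The base variable has distribution function $F/F(1)$ on $(0,1)$, and the Poisson process has mean measure $-\log F(y)$ on $(y,\infty)$. The maximum then has distribution function $F$. Call the Poisson points *marks*. A mark records its value and the variable and site to which it *belongs*.

A mark with value in $[k,k+1)$ has *class* $k$, and is *filed* at the $k$th ancestor of the site to which it belongs. The expected number of marks of class $k$ filed at one site is at most $Cb^{dk}e^{-k^2/2}$. The files are therefore independent finite Poisson processes. Each is generated from its own table entries by drawing the number of marks and then the class, owner and value of each.

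A mark of class $k$ filed at level $i$ is *active* at levels $i,\dots,i+2k$. Let the *list* $\Lambda(j,p)$ consist of the marks that are active at level $j$ and are filed at, or at a lattice neighbor of, an ancestor of $(j,p)$. Neighbors are taken in the maximum norm. The list includes all marks belonging to $(j,p)$, so it gives access to the noise there. It is obtained from the parent's list by deleting the marks that are no longer active and adding $3^d$ files.

This recursion needs a base. Call the files at sites $(i,q)$ with $i\le0$ and $|q|\le2$ *central*. We generate their marks in a different grouping, placing a mark of class $k$ filed at level $i$ in bin $\min(0,i+2k)$. The bins are again independent finite Poisson processes. For $j\le0$, let $\Pi_j$ be the set of central marks active at level $j$. Then $\Pi_0$ is bin 0, and $\Pi_j$ is obtained from $\Pi_{j+1}$ by deleting the marks filed at level $j+1$ and adding bin $j$. The set $\Pi_j$ determines the central files at level $j$, and also $\Lambda(j,p)$ for $|p|\le1$. Every line of ancestors reaches such a site.

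Let $\kappa_j(p)$ be the maximum of 1 and the numbers $k+1$, over the classes $k$ of marks in $\Lambda(j,p)$ that belong to level $j$. Define

$$B(j,p)=\sup_{i\ge0}2^{-i}\kappa_{j-i}(\lfloor p/b^i\rfloor)=\max\{\kappa_j(p),\tfrac12B(j-1,\bar p)\}.\tag{3.5}$$

A mark that has ceased to be active contributes less than 1 to this supremum. Hence $B(j,p)$ can be read from $\Lambda(j,p)$.

Suppose that a mark of class $k$ belongs to $(j,p')$. Either it is counted in $\kappa_j(p)$, or $|p'-p|>b^k\ge k$. Since $|\zeta_v|\le w_v/2$, the noise at level $j$ is bounded by an array $g$ with $[g]_p\le C\kappa_j(p)$. If the refinement is started from the zero state at any level, induction using (3.3) and (3.5) now gives

$$[D_j]_p\le CB(j,p)\tag{3.6}$$

at all subsequent levels. The constant does not depend on the starting level.

### 3.4 The Program

Let $v$ be an entry at $(j,p)$, and put $\eta_r=C_1B(j,p)e^{-c_1\sqrt r}$. Truncate the sums in (3.2) to $|q-\bar p|\le r$ and $|p'-p|\le r$, and compute the coefficients to within $e^{-r}$. By Lemma 1(i) and (3.6), we can choose $C_1,c_1$ so that the errors in the two sums total at most $\eta_r$ in absolute value. Because $s(0)=-t(0)$, we can also arrange that the part of (3.2) involving the old state is at most $C_1(1+|p|)^2B(j-1,\bar p)$ in absolute value.

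The entry $v$ is evaluated as follows.

1. If $v$ is $z_j(0)$, return 0. If $v$ is $z_j(p)$ with $0\ne p\in b\mathbb{Z}^d$, evaluate $z_{j-1}(p/b)$ and return $b^H$ times its value.
2. Otherwise, approximate only the last sum in (3.2), using the least $r\geq1$ with $\eta_r\le1$. Take the closed interval centered there with radius $1+C_1(1+|p|)^2B(j-1,\bar p)$. If $\rho_v$ is constant on it, return that constant.
3. Otherwise, for $r=1,2,\dots$, approximate all of (3.2), evaluating the required entries of level $j-1$ recursively. Stop when $\rho_v$ is constant on the closed interval of radius $\eta_r$ about the approximation, and return that constant.

For $x\in X$, let $j(x)$ be the least $j\ge0$ with $b^jx\in\mathbb{Z}^d$. The program returns $b^{-jH}z_j(b^jx)$ with $j=j(x)$. Within a call, each entry and each list is computed at most once and then stored.

There is no coarsest level. The recursion ends because Step 2 uses no entries of the preceding level, and eventually it succeeds at all the entries requested. The proof gives only a very small lower bound for the chance of this at a given level, which is the main reason that the constants in (2.1) are large.

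## 4. STATIONARY RANDOM FIELDS

A Matérn random field is a centered stationary Gaussian field with spectral density

$$f_\theta(\omega)=(\theta^2+\|\omega\|^2)^{-(d+\alpha)/2},$$

where $\theta>0$ and $\alpha$ may now be any positive number. The exponential covariance function studied by Stein (2002, sec. 4) is the case $\alpha=1$.

**Theorem 3.** *For every $d\ge1$, $\alpha>0$ and $\theta>0$, the conclusions of Theorem 1 hold with $Z$ a Matérn random field. The constants depend on $d$, $\alpha$ and $\theta$.*

**Proof.** Rescaling space by a fixed power of two changes $\operatorname{size}(X)$ by a bounded factor, so assume $\theta\le1$. Three changes are needed in Section 3 and the Appendix.

First, level $j\ge0$ uses (3.1) with $f_{\theta b^{-j}}$ in place of $f$, and $2a$ is the minimum of $f_1$ on $[-2\pi,2\pi]^d$. The identity $b^{d+\alpha}f_\theta(b\omega)=f_{\theta/b}(\omega)$ replaces homogeneity. In (A.1), the $i$th term uses the parameter of the current level divided by $2^i$. On compact sets avoiding the origin, the functions $f_\theta$ with $0\le\theta\le1$ are uniformly Gevrey and uniformly positive. Hence the estimates in Section A.1 are uniform over levels.

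Second, let $n=\lfloor H\rfloor+1$, and define $D$ using all differences of $s$ of order $n$. Let $P$ be the Newton polynomial of degree less than $n$ whose forward differences at $\bar p$ of order less than $n$ agree with those of $s$. Summing differences $n$ times gives

$$|s(q)-P(q)|\le C(1+|q-\bar p|)^{n+1}[D]_{\bar p}.$$

The function $\varepsilon(x,\omega)$ in (A.3) vanishes near $\omega=0$, and differentiating it there shows that $\sum_q\phi(x-q)P(q)=P(x)$. In (3.2) we may therefore replace the first $s(\bar p)$ by $P(p/b)$ and the second by $P(q)$. Step 3 starts at $r=n$. Choose $\beta$ with $H<\beta<\min(\alpha,n)$. Differences of order $n$ and step $1/b$ annihilate $P$. They gain a factor $b^{-n}$ on $\phi$ and, by (A.1), a factor $b^{-\beta}$ on $K$. The proof of (3.3) is then unchanged.

Third, $Z=S+T$ with both terms stationary, and the height at the origin is copied like any other. The covariance matrix of $(Z,T)$ on $\mathbb{Z}^d$ lies in the class $\mathcal W$ of Section A.1, because $\theta>0$. It is bounded below, because both spectral densities are at least $a$ on $[-\pi,\pi]^d$. After decreasing $\sigma$, it can be written as $L_0^2+\sigma^2I$ with $L_0\in\mathcal W$. We generate level 0 by rounding the entries of $L_0\xi$, and omit Step 2.

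Each level $j\ge0$ now has exactly the required law, and (3.6) holds. The cost analysis of Section A.2 applies, with a simpler proof of (A.6): only lists are requested at negative levels, and by (A.4) these requests end within $C+C\log G(j_0,0)$ levels below $j_0$. ∎

## APPENDIX

### A.1 Proof of Lemma 1

**Rapid functions and matrices.** Call a function *rapid* if it is bounded by $Ce^{-c\|x\|^{1/2}}$. Integration by parts shows that the Fourier transform of a compactly supported Gevrey function is rapid, as is each of its derivatives. For the explicit integrands below, the transform can be computed to within $e^{-r}$ at polynomial cost. Indeed, it is negligible for $\|x\|>Cr^2$, and for other $x$ Poisson summation shows that the trapezoidal rule with mesh $c/r^2$ suffices.

Let $\mathcal W$ be the class of matrices whose rows and columns are indexed by finitely many translated copies of $\mathbb{Z}^d$, that are invariant under integer translations, and whose entries are rapid in the distance between the indices. The norm $\sup_x\sum_y|M(x,y)|e^{c\|x-y\|^{1/2}}$ is submultiplicative, so $\mathcal W$ is closed under products.

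If $M\in\mathcal W$ is symmetric and $M\ge cI$, then $M^{-1}$ and $M^{1/2}$ lie in $\mathcal W$, by a standard argument (compare Jaffard 1990). Write $M$ as a multiple of $I-E$, where $E$ has operator norm $\tau<1$. Taking a weighted geometric mean gives

$$|E^n(x,y)|\le\min\{\tau^n,\ C^ne^{-c\|x-y\|^{1/2}}\}\le\tau_1^ne^{-c'\|x-y\|^{1/2}}$$

for some $\tau_1<1$ and $c'>0$. Now sum the power series for the inverse and the square root. These operations preserve computability at polynomial cost: keep $O(r)$ terms, discard entries of $E$ at distance more than $Cr^2$, and compute the others to within $e^{-Cr}$.

**The field $T$.** Let $k$ be the Fourier transform of $f(\omega)\{\chi(\omega/2)-\chi(\omega)\}$. Decomposing $1-\chi$ into dyadic shells shows that $T$ has covariance function

$$K(x)=a\widehat\chi(x)+\sum_{i\ge0}2^{-i\alpha}k(2^ix).\tag{A.1}$$

Thus $K$ is rapid and computable at polynomial cost. Fix $\beta$ with $H<\beta<\min(\alpha,1)$. Using $\min(1,2^i\|y\|)\le(2^i\|y\|)^\beta$ in each term gives

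$$|K(x+y)-K(x)|\le C\|y\|^\beta e^{-c\|x\|^{1/2}}\qquad(\|y\|\le1).\tag{A.2}$$

Put $\chi_b(\omega)=\chi(\omega/b)$ and $a_b=ab^{-d-\alpha}$. A field $T'$ distributed as $b^{-H}T(b\,\cdot)$ has spectral density $f_{T'}=(1-\chi_b)f+a_b\chi_b$. We have $\chi_b\ge\chi$, and $f\ge2a_b$ on the support of $\chi_b$. Therefore

$$f_T-f_{T'}=(\chi_b-\chi)(f-a_b)+(a-a_b)\chi\ge a_b\chi_b.$$

We may thus write $T=Y+T'$, with $Y$ stationary and $S,Y,T'$ independent. Since $S+Y$ has spectral density $f-f_{T'}$, the arrays

$$z'(p)=b^HZ(p/b),\qquad t'(p)=b^HT'(p/b)$$

have joint law $\mu$. We compute their conditional law given $(z,t)=(Z,T)|_{\mathbb{Z}^d}$. This amounts to conditioning on $S$ and $T$ on $\mathbb{Z}^d$.

The matrix $\Gamma=(K(q-q'))$ lies in $\mathcal W$. It is bounded below because $f_T=a$ on $[-\pi,\pi]^d$. The conditional means of $T(x)$ and $T'(x)$ are $\sum_q\psi(x-q)t(q)$ and $\sum_q\psi_b(x-q)t(q)$, where

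$$\psi(x)=\sum_qK(x-q)\Gamma^{-1}(q,0),\qquad\psi_b(x)=b^{-\alpha}\sum_qK(b(x-q))\Gamma^{-1}(q,0).$$

The function $\psi$ is rapid and satisfies (A.2), and $b^\alpha\psi_b$ is rapid uniformly in $b$.

**The field $S$.** Let

$$\Phi(\omega)=\frac{f_S(\omega)}{\sum_{n\in\mathbb{Z}^d}f_S(\omega+2\pi n)},\qquad\phi(x)=(2\pi)^{-d}\int\Phi(\omega)e^{i\omega\cdot x}\,d\omega.$$

The denominator is at least $a$, and $\Phi=1$ for $|\omega|<\pi/2$. Hence $\Phi$ is compactly supported and Gevrey. By Poisson summation,

$$\varepsilon(x,\omega):=e^{i\omega\cdot x}-\sum_q\phi(x-q)e^{i\omega\cdot q}=e^{i\omega\cdot x}-\sum_n\Phi(\omega+2\pi n)e^{i(\omega+2\pi n)\cdot x}.\tag{A.3}$$

This vanishes for $|\omega|<\pi/2$. In particular, $\sum_q\phi(x-q)=1$.

The residual $S^\perp(x)=S(x)-\sum_q\phi(x-q)S(q)$ has transfer function $\varepsilon(x,\cdot)$. The definition of $\Phi$ gives

$$\sum_n\varepsilon(x,\omega+2\pi n)f_S(\omega+2\pi n)=0,$$

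so $S^\perp$ is independent of $S|_{\mathbb{Z}^d}$. Its covariance is $\int\varepsilon(x,\omega)\overline{\varepsilon(y,\omega)}f_S(\omega)\,d\omega$. The integrand is compactly supported and Gevrey, because $\varepsilon$ vanishes near the singularity of $f_S$. Also $\varepsilon(x+q,\omega)=e^{i\omega\cdot q}\varepsilon(x,\omega)$ for $q\in\mathbb{Z}^d$. Therefore the covariance matrix of $S^\perp$ on $b^{-1}\mathbb{Z}^d$ lies in $\mathcal W$.

**Parts (i) and (ii).** The conditional means of $z'(p)$ and $t'(p)$ are, respectively,

$$b^H\sum_q\{\phi(p/b-q)s(q)+\psi(p/b-q)t(q)\}\qquad\text{and}\qquad b^H\sum_q\psi_b(p/b-q)t(q).$$

These define $A_1$ and $A_2$. On $\mathbb{Z}^d$, both $\phi$ and $\psi$ equal the indicator of the origin, so the first expression also gives the copied heights.

The conditional covariance matrix of the free entries is $Q=Q_S+Q_T$, with contributions from $S^\perp$ and from $(T,T')$. Both lie in $\mathcal W$. The spectral densities of $Y$ and $T'$ are at least $a_b$ on $[-b\pi,b\pi]^d$. Hence the covariance matrix of $(Y,T')$ on $b^{-1}\mathbb{Z}^d$ is bounded below, and so is that of $(T,T')$. The matrix $b^{-\alpha}Q_T$ is a Schur complement of the latter and inherits the bound.

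Choose $\sigma$ with $Q\ge2\sigma^2I$, and put $L=(Q-\sigma^2I)^{1/2}\in\mathcal W$. Then $L\xi+\zeta$ has covariance $Q$. This proves (i) and (ii) for every $b\ge4$.

**Part (iii).** First omit the noise. We have $|s(q)-s(\bar p)|+|t(q)|\le C(1+|q-\bar p|)^2[D]_{\bar p}$. In the formulas for the conditional means, subtract $s(\bar p)$ from $s$, which does not affect $D'$. The contributions of $\phi$, $\psi$ and $\psi_b$ then give

$$D'(p)\le C\,(b^{H-1}+b^{H-\beta}+b^{H-\alpha})\,[D]_{\bar p},$$

with $C$ independent of $b$. Fix $b$ so large that the factor multiplying $[D]_{\bar p}$ is at most $1/4$. With $b$ fixed, the noise adds at most $C[g]_p$ to $D'(p)$. Finally, $[g]_{p'}\le(1+|p'-p|)[g]_p$ for any array $g$, and taking parents does not increase lattice distances. Applying the bound on $D'$ at every $p'$ yields (3.3). ∎

### A.2 Proof of Theorem 1

Call a family of nonnegative random variables *light* if $P(V>\lambda)\le C\exp(-\lambda^\gamma)$ uniformly over the family. Equivalently, $(EV^n)^{1/n}\le Cn^C$ for all $n\ge1$. Fixed polynomials in light variables are light.

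Fix $X$, and let $j_0\le0$ be the largest integer with $X\subset[-b^{-j_0},b^{-j_0}]^d$. For $J>-j_0$, consider the *truncated program*, which returns 0 for every entry at level $-J$ and is otherwise unchanged. We estimate its cost uniformly in $J$, and then remove the truncation.

**Local costs.** Start from the zero state at level $-J$, and define all subsequent states by (3.2) and (3.4). The variables $\kappa_j(p)$ and $B(j,p)$ are light, by the bound on the expected number of marks of each class. Thus (3.6) makes all the sums converge, and the enclosures in Section 3.4 are valid for these states.

Let $U_v$ be the fractional part of $m_v/w_v+u_v$ at levels above $-J$, and set $U_v=u_v$ at other levels. Given all marks, radii and normal variables, and the $u$'s of lower levels, the $m_v$ at a level are determined. Consequently the $U_v$ are independent uniform variables, independent of the marks, radii and normal variables. In particular, the rounding errors $\zeta_v=w_v(\frac12-U_v)$ are independent $N(0,\sigma^2)$ variables, independent of $\xi$.

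Let $\Delta(j,p)$ be the minimum of $w_v\min(U_v,1-U_v)$ over the free entries at $(j,p)$. Above level $-J$, it bounds from below the distance from $m_v$ to a jump of $\rho_v$. An enclosure of radius less than $\Delta(j,p)/2$ is therefore conclusive. Since $Ew_v^{-1}<\infty$, we have $P\{\Delta(j,p)<y\}\le Cy$. No truncation radius used at $(j,p)$ exceeds the light variable

$$r(j,p)=\big\lceil C\log^2\{2+B(j,p)+B(j,p)/\Delta(j,p)\}\big\rceil.$$

Induction on the level shows that the truncated program almost surely halts and returns the entries of the states just defined.

Call a site *visited* if an entry or a list is requested there. The work at a site, apart from recursive requests, is bounded by a polynomial in $r(j,p)$ and in the number and classes of the marks handled. It is therefore light. The same is true of the work needed to pass from $\Pi_{j+1}$ to $\Pi_j$.

**Requests stay near $X$.** Each visited site ends a chain of requests that starts at the position of a point of $X$. Every step lowers the level by one, except for at most one step from an entry to a list at the same level. A step from $(i,p')$ changes the position by at most $2b\,r(i,p')b^{-i}$. Define

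$$G(j,p)=\sup_{k\ge0,\ p'\in\mathbb{Z}^d}\frac{r(j+k,p')}{2^k\,(1+|b^{-k}p'-p|)^{1/2}}.$$

A union bound shows that $G(j,p)$ is light.

Consider a chain contained in levels $j$ and above, and measure distances in units of $b^{-j}$. Let $\delta$ be the greatest distance of the chain from the position of $(j,p)$. Since $b\ge4$, its total length is at most

$$\sum_{k\ge0}4b\,b^{-k}2^kG(j,p)(1+\delta)^{1/2}\le8b\,G(j,p)(1+\delta)^{1/2}.$$

If the chain comes within distance 1 of that position, it follows that

$$\delta\le CG(j,p)^2.\tag{A.4}$$

Put $X_j=\{x\in X:j(x)\ge j\}$. No site of level $j$ is visited if $X_j$ is empty. Otherwise (A.4) gives

$$P\{(j,p)\text{ is visited}\}\le C\exp\{-\operatorname{dist}(p,b^jX_j)^\gamma\}.\tag{A.5}$$

**Requests die out at coarse levels.** We next prove that

$$P\{\text{some site of level at most }j_0-\lambda\text{ is visited}\}\le C\exp(-\lambda^\gamma).\tag{A.6}$$

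Define

$$\Theta_i=\sup_p\frac{\kappa_i(p)+1/\Delta(i,p)}{(1+|p|)^{d+1}}.$$

The pairs $(\Theta_i,\Delta(i,\cdot))$ depend only on variables belonging to level $i$, including the $U_v$. They are independent and identically distributed, and $P(\Theta_i>\lambda)\le C/\lambda$. By (3.5),

$$B(i,p)\le(1+|p|)^{d+1}\sup_{k\ge0}2^{-k}\Theta_{i-k}.\tag{A.7}$$

Take a large constant $C_0$, then a large integer $n$, and put $M=b^{(d+4)n}$. Let $E_j$ be the event on which both of the following hold.

- For $0\le i<n$, we have $\Theta_{j-i}\le C_0M^{n-i}$, and $\Delta(j-i,p)\ge M^{n-i}$ for all $|p|<b^n$.
- We have $\Theta_{j-n-k}\le C_02^k$ for $k\ge0$, and $\Theta_{j+k}\le C_02^k$ for $k\ge1$.

For large $C_0$, the second condition has positive probability by a union bound. For the first, consider level $j-i$ and write $M'=M^{n-i}$. At the finitely many sites with $|p|<b^n$, require that $4M'\le w_v\le8M'$, that $1/4\le U_v\le3/4$, and that all radii $R$ are at most $CM'$. Independently, require that the contribution to $\Theta_{j-i}$ of the variables belonging to the other sites is at most $C_0/2$. These requirements have positive probability, and they imply the first condition for a choice of $C_0$ that does not depend on $n$. Hence $P(E_j)$ is positive, and it does not depend on $j$.

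Suppose that $j\le j_0$ and $E_j$ occurs. By (A.7),

$$r(j+k,p')\le C\{n^2+k+\log(1+|p'|)\}^2\qquad(k\ge0),$$

with $C$ independent of $n$. Thus $G(j,0)\le Cn^4$. Every chain starts within distance $b^{-j}$ of the origin, so (A.4) shows that every visited site $(j,p)$ has $|p|\le Cn^8$. This is less than $b^n$ when $n$ is large.

Now consider a free entry at $(j-i,p)$ with $0\le i<n$ and $|p|<b^n$. By (A.7), the radius of its interval in Step 2 is at most

$$1+C_1C_0b^{(d+3)n}M^{n-i-1}<\tfrac12M^{n-i}\le\tfrac12\Delta(j-i,p),$$

again for large $n$. Fix such an $n$. Step 2 then succeeds at all these entries.

A copied height at $(j,p)$ with $|p|<b^n$ is either the height at the origin or comes from one of these entries, because a nonzero such $p$ is not in $b^n\mathbb{Z}^d$. Hence no entry is requested at level $j-n$ or below. The lists requested from levels $j-n+1,\dots,j$ have bounded indices $p$, so their recursions end within a bounded number of further levels. On $E_j$, therefore, no site below level $j-C$ is visited.

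For large $\lambda$, choose about $\sqrt\lambda/3$ levels in $[j_0-\lambda,j_0]$, spaced at least $3\sqrt\lambda$ apart. For each chosen $j$, keep only the conditions of $E_j$ that concern levels within $\sqrt\lambda$ of $j$. The resulting events are independent and have probability at least $P(E_0)$. Each differs from $E_j$ by an event of probability at most $C2^{-\sqrt\lambda}$. The probability that no chosen $E_j$ occurs is thus at most $Ce^{-c\sqrt\lambda}$, which proves (A.6).

**Total cost.** Combining (A.5) and (A.6) gives

$$P\{(j,p)\text{ is visited}\}\le C\exp\big[-\{\operatorname{dist}(p,b^jX_j)+(j_0-j)^+\}^\gamma\big].$$

Let $N_j$ be the number of grid cubes of side $b^{-j}$ meeting $X_j$. Then $N_j\le3^d$ for $j\le j_0$, and $\sum_{j\ge j_0}N_j\le C\operatorname{size}(X)$. By the inequalities of Minkowski and Cauchy–Schwarz, for any $k\ge1$ the $L^k$ norm of the work at all visited sites is at most

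$$Ck^C\sum_{j,p}P\{(j,p)\text{ is visited}\}^{1/(2k)}\le C'k^{C'}\operatorname{size}(X).$$

The same bound holds for the work on the sets $\Pi_j$, by (A.6) and $|j_0|\le\operatorname{size}(X)$. So the truncated program satisfies (2.1), uniformly in $J$.

The actual program takes the same steps as the truncated one unless an entry at level $-J$ is requested. By (A.6), the probability of this tends to zero as $J\to\infty$. The actual program therefore halts almost surely and satisfies (2.1).

**Exactness.** Alongside the states started from zero at level $-J$, run the linear rule of Section 3.1 with the same $\xi$ and $\zeta$, starting from an independent state of law $\mu$. By Lemma 1(ii), this second sequence has law $\mu$ at every level. Since heights are copied, its heights on $X$ have the joint law of a fractional Brownian surface.

The difference of the two sequences follows the rule with no noise. Under $\mu$, the variable $[D]_q$ is finite almost surely and its law does not depend on $q$. By (3.3), at any fixed site $(j,p)$, the quantity $[D]_p$ for the difference is at most $4^{-(j+J)}$ times a variable with that law. Both sequences have height zero at the origin, so the differences of their heights on $X$ tend to zero in probability. The output of the actual program therefore has exactly the required law.

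Finally, the result of evaluating an entry depends only on that entry and the table, so the answers for different sets $X$ agree. There are countably many such sets. The answers thus define one random field on the dyadic points, with the finite-dimensional distributions of a fractional Brownian surface. This field is almost surely uniformly continuous on bounded sets, and its continuous extension is $Z$. ∎

### A.3 Proof of Theorem 2

**Part (a).** Suppose that the two laws agree. Given all the lattice heights, $V$ is then normal with a fixed variance and with mean $m=E\{Z(x_0)\mid Z|_{\mathbb{Z}^d}\}$.

There are a finite set $I\ni0$ and a number $M$ such that, with positive probability, the procedure inspects only heights in $I$ and returns $|V|\le M$. The conditional probability of this event given all lattice heights is a function of $Z|_I$ alone. It is bounded by $P(|V|\le M\mid Z|_{\mathbb{Z}^d})$, a function of $m$ that tends to zero as $|m|\to\infty$. If $m$ had positive conditional variance given $Z|_I$, it would be conditionally unbounded, and the event would have probability zero.

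Hence $m=\sum_{q\in I}\lambda_qZ(q)$. Because $Z(0)=0$, we may assume $\sum\lambda_q=1$. The residual $Z(x_0)-m$ is uncorrelated with all lattice heights, which says that

$$g(y)=\|y-x_0\|^\alpha-\sum_{q\in I}\lambda_q\|y-q\|^\alpha$$

has a constant value $g_0$ on $\mathbb{Z}^d$.

For a nonzero $e\in\mathbb{Z}^d$ and large real $\tau$, we have $g(\tau e)=\tau^\alpha h_e(1/\tau)$ with $h_e$ analytic near zero. Thus $h_e(1/n)=g_0n^{-\alpha}$ for all large integers $n$. If $g_0=0$, then $h_e$ vanishes identically. If $g_0\ne0$, then $\alpha$ is the order of the zero of $h_e$, so $\alpha=1$ and $h_e(y)=g_0y$. In both cases $g(\tau e)=g_0$ for all large real $\tau$. By analyticity along rays and the density of rational directions, $g=g_0$ outside a ball centered at the origin and containing $I\cup\{x_0\}$.

If $d\ge2$, the complement of $I\cup\{x_0\}$ is connected and $g$ is analytic there. So $g$ is constant, although it is not smooth at $x_0$, a contradiction. If $d=1$, then $(y-x_0)^\alpha-\sum\lambda_q(y-q)^\alpha$ is constant in the upper half-plane by analytic continuation. For $\alpha\ne1$ its second derivative is unbounded near $x_0$, again a contradiction.

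**Part (b).** Fix $\beta\in(H,1)$. The expected fraction of the ball of radius $1/n$ about $x$ on which $|Z(y)-Z(x)|\le n^{-\beta}$ is $O(n^{H-\beta})$. By Fatou's lemma and Fubini's theorem, almost surely this fraction has lower limit zero at almost every $x$. On that event, $Z$ cannot agree with any smooth function on a set of positive measure, because at a density point of such a set the fraction would tend to one.

Now fix the table. Classify the inputs on which the program halts by the outcomes of its comparisons, the integer parts it takes and the addresses it uses. There are countably many classes. On each, the output is one fixed composition of smooth operations, so it agrees with a smooth function of $x$ defined on an open set. It therefore equals $Z(x)$ only on a null set. ∎
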